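# Largest Well-Connected Sets Are Unique-Games-Hard to Approximate Within 30/29 Under Randomized Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A well-connected set in a graph models parking positions that never block one another. Guo and Yu proved that finding a largest well-connected set (LWCS) is NP-hard. The strongest inapproximability bound we know of is $245/244$, inherited from the maximum leaf spanning tree problem. We show that approximating LWCS within $30/29$ is Unique-Games-hard under randomized reductions, already on 10-regular graphs. Given the recently announced Unique Games Theorem, such an approximation would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. On $d$-regular graphs with $d\to\infty$, the same reduction gives the factor $1+(1-o(1))\ln d/d$, which a known algorithm matches asymptotically. A separate deterministic reduction, without Unique Games, proves NP-hardness within $166/165$. All three bounds also hold for maximum leaf spanning trees.

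## I. Introduction

The designer of a parking garage wants as many spaces as possible, provided that every vehicle can leave while the others stay parked. Guo and Yu [1] formalized this task as the *largest well-connected set* (LWCS) problem and used it to guarantee that prioritized multi-robot planning succeeds. Their main theorem says that an optimal layout is NP-hard to find. It does not say how much capacity an efficient method must give up.

We prove that the worst-case loss is at least one space in thirty, assuming the Unique Games Theorem [10] and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Our reduction builds a random regular graph from a unique game. If the game is nearly satisfiable, the graph has a layout with almost the largest capacity that its degree permits. If the game has small value, the graph obeys a first-moment bound of the kind that holds for uniformly random regular graphs.

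**Related work.** LWCS is essentially the maximum leaf spanning tree problem, which is NP-hard [2] and APX-hard [3], even on cubic graphs [4]. The closest earlier result is due to Chlebík and Chlebíková [5], who proved NP-hardness below the ratio $245/244\approx1.0041$. Our ratio is $30/29\approx1.0345$. Liao and Lu [6] ask for nontrivial lower bounds for this problem. The ratio $2$ of [7] was recently improved to just below $3/2$ [8].

We borrow several techniques. The long-code test and its decoding by influences follow Khot, Kindler, Mossel and O'Donnell [12]. Random sparsification of hard instances appears in [13], [14]. Kunisky and Yu [15] obtain hardness for domination and other parameters of random regular graphs from an average-case conjecture about lifts. Our counting is a form of the star–edge entropy bound; see [16]. Reducing an entropy inequality to a quadratic inequality for small increments is inspired by the heat-flow arguments of [17], [18]. The main new step is an unequal division of each edge's weight between its two ends (Propositions III.1–III.3).

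**Organization.** Section II states the problems. Section III proves the hardness results. Section IV treats large degrees, and Section V gives a consequence for multi-robot planning. Section VI concludes.

## II. Problem Formulation

### A. Well-Connected Set

Let $G=(V,E)$ be a connected simple graph with $n\ge3$ vertices and maximum degree $\Delta$.

**Definition (Well-Connected Set [1]).** A set $M\subset V$ is a *WCS* if $G-M$ is connected and any two vertices of $M$ are joined by a path with no interior vertex in $M$.

Write $\mathrm{OPT}(G)$ for the largest size of a WCS. An $r$-approximation returns a WCS of size at least $\mathrm{OPT}(G)/r$. Write $\mathrm{cds}(G)$ for the smallest size of a connected dominating set. The maximum number of leaves in a spanning tree is $n-\mathrm{cds}(G)$.

**Proposition II.1.** $n-\mathrm{cds}(G)\le \mathrm{OPT}(G)\le\max\{n-\mathrm{cds}(G),\Delta+1\}$.

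*Proof.* The complement of a connected dominating set is a WCS. Conversely, let $M$ be a WCS with $|M|>\Delta+1$. As observed in [1], each $v\in M$ has a non-neighbor in $M$, so the path to it gives $v$ a neighbor outside $M$. Thus $V\setminus M$ is a connected dominating set. ∎

The term $\Delta+1$ never matters in our instances, so every hardness result below applies to both problems.

### B. Unique Games

A *unique game* is a bipartite graph $(U,W,\mathcal E)$ without isolated vertices, with a permutation $\pi_e$ of $[R]$ on each edge. A labeling satisfies $e=uw$ if $\pi_e$ maps the label of $u$ to the label of $w$. The *value* is the largest fraction of edges that one labeling satisfies.

**Theorem II.1 (Unique Games Theorem [10]).** For every $\delta\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$.

This is Khot's conjecture [9], and [10] is a recent preprint. We use only the statement, which may also be read as a hypothesis. By [11], we may assume that all vertices of $U$ have the same degree.

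## III. Theoretic Study

Fix $d\ge3$ and a rational $\rho\in(0,1)$, and put $q=d-1$.

### A. The Planted Pattern

Consider a rooted spanning tree of a $d$-regular graph in which every non-leaf has degree $d$. A non-root vertex has one edge to its parent, marked $-$. Its other edges either all lead to children, marked $+$, or are all unused, marked $0$.

Let $\Omega=\{0,-,+\}$, and let $x\mapsto\bar x$ exchange $+$ and $-$. Define a distribution $\mu$ on $\Omega^d$ by putting $-$ in a uniformly random position. The other positions are all $+$ with probability $1/q$, and all $0$ otherwise. Each position has the marginal $\nu$, where $\nu(+)=\nu(-)=1/d$. Obtain $\mu_\rho$ by resampling each position from $\nu$, independently with probability $\rho$.

Let $\mathcal V$ be the space of mean-zero functions in $L^2(\nu)$. For $h\in\mathcal V$, write $\bar h(x)=h(\bar x)$ and $|h|=\max_x|h(x)|$.

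**Proposition III.1.** There is a symmetric operator $A$ on $\mathcal V$ with $0\prec A\prec I$ such that $C=A-\frac12I$ satisfies $C\bar h=-\overline{Ch}$, and
$$\mathbb E_{\mu_\rho}\Big(\sum_j h_j(x_j)\Big)^2<\sum_j\langle h_j,A^{-1}h_j\rangle \tag{1}$$
for all $h_1,\dots,h_d\in\mathcal V$ that are not all zero.

*Proof.* Normalize $\mathbf 1_-+\mathbf 1_+-2/d$ and $\mathbf 1_--\mathbf 1_+$ to get an orthonormal basis. In this basis, set
$$A=\frac12\begin{pmatrix}1&\zeta\\ \zeta&1\end{pmatrix},\qquad \zeta=\frac{d-2}{d-1}\sqrt{\frac{d-2}{d}}.$$
The bar fixes the first basis vector and negates the second, so $C\bar h=-\overline{Ch}$.

Let $h$ be $(a+b)(\mathbf 1_-+\mathbf 1_+)+a(\mathbf 1_--\mathbf 1_+)$ minus its mean. Its coordinates are $(a+b)\sqrt{2(d-2)}/d$ and $a\sqrt{2/d}$. Put $T(h)=\mathbb E_\mu h(x_1)h(x_2)$ and
$$\xi=\frac4{d(1-\zeta^2)}=\frac{4q^2}{4q^2-3q+1}>1.$$
Direct calculation gives
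$$
\begin{aligned}
d\langle h,A^{-1}h\rangle&=4a^2+(d-2)\,\xi\,(b+a/q)^2,\\
\mathbb E_\mu\Big(\sum_jh(x_j)\Big)^2&=(d-2)b^2,\\
d\big(\|h\|^2-T(h)\big)&=4a^2+\frac{d-2}{q}(b^2+4ab).
\end{aligned}
$$
The third identity follows from the second, whose left side is $d\|h\|^2+dqT(h)$.

The first expression is at least the second, because
$$\xi(b+a/q)^2-b^2\ge-\frac{\xi a^2}{(\xi-1)q^2}=-\frac{4a^2}{3q-1}\ge-\frac{4a^2}{d-2}.$$
It is also at least the third. Indeed, the form $\xi q(b+a/q)^2-b^2-4ab$ has positive diagonal entries and determinant $\xi(4-1/q)-4>0$.

Now write $h_j=h+h_j'$ with $\sum_jh_j'=0$. Since $\mu$ is exchangeable,
$$\mathbb E_\mu\Big(\sum_jh_j(x_j)\Big)^2=\mathbb E_\mu\Big(\sum_jh(x_j)\Big)^2+\sum_j\big(\|h_j'\|^2-T(h_j')\big)\le\sum_j\langle h_j,A^{-1}h_j\rangle .$$
The left side of (1) is a convex combination of this expectation and $\sum_j\|h_j\|^2$, with weight $1-(1-\rho)^2>0$ on the latter. Since $A^{-1}\succ I$, inequality (1) is strict. ∎

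**Proposition III.2.** There are $\eta>0$ and positive functions $g_h$ on $\Omega$, for $h\in\mathcal V$ with $h>-1$, such that:

1. $g_0=1$ and $g_h(x)g_{\bar h}(\bar x)=1+h(x)$;
2. $\mathbb E_{\mu_\rho}\prod_jg_{h_j}(x_j)\le1$ whenever at most one $j$ has $|h_j|>\eta$.

*Proof.* For a small $\eta_0>0$, put
$$g_h=\begin{cases}\sqrt{1+h}\,\exp\big(Ch-\frac12\langle h,Ch\rangle\big),&|h|\le\eta_0,\\ \sqrt{1+h},&|h|>\eta_0.\end{cases}$$
Part 1 follows from $C\bar h=-\overline{Ch}$.

For $|h|\le\eta_0$ we have $\ln g_h=Ah-\frac14h^2-\frac12\langle h,Ch\rangle+O(|h|^3)$. Hence, if all $|h_j|\le\eta_0$,
$$\mathbb E\prod_jg_{h_j}(x_j)=1+\tfrac12\mathbb E\Big(\sum_j(Ah_j)(x_j)\Big)^2-\tfrac12\sum_j\langle h_j,Ah_j\rangle+O(\max_j|h_j|^3).$$
By (1), applied to the functions $Ah_j$, the quadratic part is negative definite. So the expectation is at most $1$ when $\eta_0$ is small enough.

If $|h_j|>\eta_0$, then $\mathbb Eg_{h_j}=1-\frac12\mathbb E(\sqrt{1+h_j}-1)^2\le1-c$ for a constant $c>0$. The other factors are pointwise at most $1+O(\eta)$. A small enough $\eta\le\eta_0$ completes the proof. ∎

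### B. Splitting Functions of Many Variables

A function $F$ on $(\Omega^R,\nu^R)$ has the orthogonal Efron–Stein decomposition $F=\sum_{J\subseteq[R]}F^J$. Given $k$ and $\tau$, call a coordinate $r$ *influential* if
$$\mathrm{Inf}_r(F):=\sum_{J\ni r,\ |J|\le k}\|F^J\|^2\ge\tau .$$
Note that $\sum_r\mathrm{Inf}_r(F)\le k\|F\|^2$. Every atom of $\nu$ has mass at least $1/d$. Hypercontractivity [19, Ch. 10] therefore gives
$$\mathbb Ef^4\le(9d)^k(\mathbb Ef^2)^2\quad\text{for every $f$ of degree at most $k$.} \tag{2}$$

For an integer $\ell$, a *seed* consists of a uniformly random order on $[R]$ and an independent random set $L\subseteq[R]$. To draw $L$, choose $i\in[\ell]$ uniformly and include each coordinate independently with probability $\rho^i$.

Let $F>0$ have mean $1$, and fix a seed. Let $\tilde F$ be $F$ averaged over the coordinates in $L$. Reveal the coordinates of $y$ in the chosen order, and consider the Doob martingale of $\tilde F$. At coordinate $r$ it is multiplied by $1+h_r(y_r)$. Here $h_r\in\mathcal V$ depends only on earlier coordinates outside $L$, and $h_r=0$ for $r\in L$. Define
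$$P_F(y)=\prod_rg_{h_r}(y_r),\qquad \Gamma_F=\tfrac12\big(1+F/\tilde F\big)P_F .$$

Put $\bar F(y)=F(\bar y)$. Proposition III.2 gives $P_F(y)P_{\bar F}(\bar y)=\tilde F(y)$ and $\mathbb EP_F\le1$. The factor $\frac12(1+F/\tilde F)$ is at least $\sqrt{F/\tilde F}$ and has mean $1$ over the coordinates in $L$. Therefore
$$\Gamma_F(y)\Gamma_{\bar F}(\bar y)\ge F(y),\qquad \mathbb E\Gamma_F\le1. \tag{3}$$

Let $X_1,\dots,X_d\in\Omega^R$ be the rows of an array whose columns are independent samples from $\mu_\rho$. Independently of the array, give the rows seeds with a *common* order and *independent* sets $L_1,\dots,L_d$. Let $S=\Omega\cup\{*\}$, with $\bar *=*$.

**Proposition III.3.** For all $B\ge1$ and $\varepsilon\in(0,1)$ there are $\ell,k,\tau$, independent of $R$, with the following property. Let $F_{j,a}:\Omega^R\to[1/B,B]$ have mean $1$, for $j\in[d]$ and $a\in S$. Suppose that no coordinate is influential for two functions with different indices $j$. Then there is an event $\mathcal A$ of probability at least $1-\varepsilon$ such that
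$$\mathbb E\Big[\mathbf 1_{\mathcal A}\prod_j\Gamma_{F_{j,s_j}}(X_j)\Big]\le1+\varepsilon\quad\text{for every }s\in S^d.$$

*Proof.* A *collision* occurs at $r$ if two of the functions, with different indices $j$, both have $|h_r|>\eta$. Put $\Lambda=8d/\varepsilon$. Let $\mathcal A$ be the event that there is no collision and that all $P_{F_{j,a}}(X_j)\le\Lambda$. This event depends on $X_j$ only outside $L_j$.

Given the seeds, earlier columns determine whether a collision occurs at $r$. Set the running product of the factors $g$ to zero at the first collision. By Proposition III.2 it is a supermartingale, so
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\prod_jP_{F_{j,s_j}}(X_j)\Big]\le1. \tag{4}$$

*Replacing $P$ by $\Gamma$.* Make the replacement in one row $j$ at a time, and write $F=F_{j,s_j}$ and $L=L_j$. The expectation changes by $\mathbb E[(F-\tilde F)(X_j)\,\Phi]$. Here $0\le\Phi\le\Lambda^dB^{2d}$, and $\Phi$ does not involve the entries of $X_j$ in $L$.

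Condition on the seeds, on the array before resampling, and on all final entries except those of $X_j$ in $L$. This replaces $F-\tilde F$ by $T_L(F-\tilde F)$, evaluated at a string with law $\nu^R$. The operator $T_L$ resamples each coordinate of $L$ with probability $\rho$, so it multiplies $F^J$ by $(1-\rho)^{|J\cap L|}$. Since $F-\tilde F=\sum_{J\cap L\ne\emptyset}F^J$,
$$\mathbb E_L\|T_L(F-\tilde F)\|^2\le\sum_J\|F^J\|^2\,\frac1\ell\sum_{i=1}^{\ell}\Big[(1-\rho^{i+1})^{|J|}-(1-\rho^i)^{|J|}\Big]\le\frac{B^2}{\ell}.$$
The last step uses that the inner sum telescopes. The total change in (4) is thus at most $d\Lambda^dB^{2d+1}/\sqrt\ell$. Choose $\ell$ to make this at most $\varepsilon$.

*The probability of $\mathcal A$.* By Markov's inequality, some $P_{F_{j,a}}$ exceeds $\Lambda$ with probability at most $\varepsilon/2$.

A collision requires one of the $4d$ functions, say $F$, to have $|h_r|>\eta$ at a coordinate that is not influential for it. Let $\Delta_r$ be the additive increment of its martingale. The martingale is at least $1/B$, and atoms have mass at least $1/d$. Hence
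$$\Pr(|h_r|>\eta)\le d\Pr(|\Delta_r|>\eta/B).$$

The increment $\Delta_r$ is the sum of the $F^J$ for which $J$ avoids $L$ and has last element $r$. Split it as $\Delta_r'+\Delta_r''$ according to whether $|J|\le k$ or $|J|>k$. Then (2) and orthogonality give
$$\sum_{r\text{ not influential}}\mathbb E(\Delta_r')^4\le(9d)^k\tau kB^2,\qquad \sum_r\mathbb E(\Delta_r'')^2\le(1-\rho^\ell)^kB^2 .$$
So a collision has probability at most
$$4d^2\Big[(2B/\eta)^4(9d)^k\tau kB^2+(2B/\eta)^2(1-\rho^\ell)^kB^2\Big].$$
Choosing $k$ large and then $\tau$ small makes this at most $\varepsilon/2$. ∎

### C. The Reduction

Given a unique game, sample a *type* as follows. Choose a uniform $u\in U$, independent uniform edges $e_j=uw_j$ at $u$ for $j\in[d]$, and an array $X_1,\dots,X_d$ as above. A vertex of this type has $d$ half-edges. Its $j$th half-edge has the *tag* $t_j=(w_j,Y_j)$, where $Y_j(\pi_{e_j}(r))=X_j(r)$. The *conjugate* of a tag $t=(w,y)$ is $\bar t=(w,\bar y)$.

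Create $N$ vertices, with each type in its exact proportion. Since $d,\rho,R$ are constants, we can take $N$ polynomially large so that there are at most $\sqrt N$ tags, and each tag occurs an even number $n_t\ge\sqrt N$ of times. The symmetry of $\nu$ gives $n_t=n_{\bar t}$.

Match the half-edges tagged $t$ with those tagged $\bar t$ uniformly at random, independently for different conjugate pairs. If $t=\bar t$, use a uniform perfect matching within the class. Call the resulting $d$-regular multigraph $H$. Below, "with high probability" means with probability tending to $1$ as $N\to\infty$.

Fix $g$, and reveal the edges within distance $g$ of a given vertex one at a time. Each partner is uniform among at least $\sqrt N-O(1)$ half-edges. So the vertex lies on a cycle of length at most $g$, counting loops and double edges, with probability $O(N^{-1/2})$. At most $N/g$ disjoint cycles are longer than $g$. Hence, with high probability, $H$ has $o(N)$ loops and parallel edges, and every family of disjoint cycles has size $o(N)$. In particular, $H$ has $o(N)$ components.

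Let $E_0$ contain all loops and all but one edge of each parallel class. From each component that has contributed nothing, add one edge lying on a cycle. Then $|E_0|=o(N)$, and deleting $E_0$ disconnects no component.

List the edges of $E_0$ cyclically as $a_ib_i$ and delete them. For each $i$, add a copy of $K_{d+1}$ minus an edge, and join its two deficient vertices to $b_i$ and $a_{i+1}$, respectively. The output $G$ is simple, connected and $d$-regular. With high probability it has $n=(1+o(1))N$ vertices.

**Proposition III.4 (Completeness).** If the game has value at least $1-\delta$, then with high probability
$$\mathrm{cds}(G)\le\big(1/q+3d(\delta+\rho)+o(1)\big)N.$$

*Proof.* Fix an optimal labeling. Give a half-edge tagged $(w,y)$ the entry of $y$ at the label of $w$. The two ends of an edge receive conjugate symbols. The pattern at a random vertex is within total variation distance $d(\delta+\rho)$ of $\mu$.

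Call a vertex *exceptional* if its pattern lies outside the support of $\mu$, if it meets $E_0$, or if it is new in $G$. There are at most $(d(\delta+\rho)+o(1))N$ such vertices. Let $D$ consist of them and of all vertices with a symbol $+$. Then $|D|\le(1/q+d(\delta+\rho)+o(1))N$.

Each non-exceptional vertex has a parent in $D$ across its half-edge marked $-$. So $D$ is dominating. Following parents shows that every component of $G[D]$ contains an exceptional vertex or a cycle of $H$. Thus there are at most $(d(\delta+\rho)+o(1))N$ components.

If a dominating set of a connected graph induces several components, two of them are within distance three. Adding at most two vertices per component therefore connects $D$. ∎

For soundness, fix $z\in(0,1)$ and assign weights to the patterns $s\in S^d$:

- $\Psi(s)=1$ if $s$ uses only $0$ and $-$, with at least one $-$;
- $\Psi(s)=z$ if $s$ has exactly one $-$ and is $+$ elsewhere;
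- $\Psi(s)=z$ if $s$ uses only $+$ and $*$, with at least two $*$;
- $\Psi(s)=0$ otherwise.

For $m=(m(0),m(-),m(+),m(*))=(\omega,\alpha,\beta,\gamma)$, put
$$Z(m)=\sum_s\Psi(s)\prod_jm(s_j)=\underbrace{(\omega+\alpha)^d-\omega^d}_{Z_1}+\underbrace{z\big[(\beta+\gamma)^d-\beta^d+d(\alpha-\gamma)\beta^{d-1}\big]}_{Z_2}.$$
For $b>0$ and $\kappa\ge0$, let $K_{b,\kappa}$ be the set of $m\ge0$ satisfying
$$\beta+\gamma=b+\kappa\omega+\tfrac12(1+\kappa^2)\alpha,\qquad(\omega+\kappa\alpha)^2+2b\alpha+(\gamma-\alpha)^2\le1. \tag{5}$$
This set is compact and convex. Under the equation in (5), the left side of the inequality equals $\omega^2+2\alpha\beta+\gamma^2$.

Every probability vector $p$ on $S$ with $p(+)=p(-)$ can be written as
$$p(a)=m(a)m(\bar a)\quad\text{for some }m\in K_{b,\kappa}. \tag{6}$$
To see this, take $\omega=\sqrt{p(0)}$ and $\gamma=\sqrt{p(*)}$, and let (5) define $\beta$ in terms of $\alpha$. On the range where $\alpha,\beta\ge0$, the product $\alpha\beta$ increases continuously from $0$ to $\infty$. So it takes the value $p(+)$.

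**Proposition III.5 (Soundness).** Suppose that $Z\le Z^*$ on $K=K_{b,\kappa}$, where $0<Z^*<1$. For every $\varepsilon'>0$ there is $\delta>0$, independent of $R$, such that games of value at most $\delta$ give, with high probability,
$$\mathrm{cds}(G)\ge\Big(\frac{\ln Z^*}{\ln z}-\varepsilon'\Big)N.$$

*Proof.* Let $\varepsilon>0$ be small. Constants in $O(\cdot)$ depend only on $d,z,K,Z^*$. A *marking* assigns a symbol of $S$ to each half-edge of $H$. Its weight is $\prod_v(\Psi(s_v)+\varepsilon)$, where $s_v$ is its pattern at $v$. It is *consistent* if the two ends of every edge are conjugate. Let $\Xi$ be the total weight of the consistent markings.

*Step 1: encoding a solution.* Let $D$ be a connected dominating set of $G$, and fix a root in $D$. Repeatedly remove from $G[D]$ a non-root vertex of degree one. Mark its remaining edge $-$ at that vertex and $+$ at the other end. Mark the surviving edges of $G[D]$ with $*$. Mark each edge leaving $D$ with $+$ inside $D$ and $-$ outside. Mark all other edges, and those of $E_0$, with $0$.

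This gives a consistent marking of $H$. Apart from the root and the ends of $E_0$, we have $\Psi=z$ on $D$ and $\Psi=1$ elsewhere. Hence
$$\Xi\ge z^{\mathrm{cds}(G)}\varepsilon^{2|E_0|+1}. \tag{7}$$

*Step 2: the first moment.* The *profile* of a marking records the number $n_{t,a}$ of half-edges with tag $t$ and symbol $a$. There are $e^{o(N)}$ profiles. Only those with $n_{t,a}=n_{\bar t,\bar a}$ can be consistent. Fix such a profile and put $f(a|t)=n_{t,a}/n_t$.

For $t\ne\bar t$, the matching respects a given marking with probability
$$\frac{\prod_an_{t,a}!}{n_t!}\le(n_t+1)^4\prod_af(a|t)^{n_{t,a}}.$$
For $t=\bar t$, the probability is zero or
$$\frac{n_{t,+}!\,(n_{t,0}-1)!!\,(n_{t,*}-1)!!}{(n_t-1)!!}\le\Big((n_t+1)\frac{\prod_an_{t,a}!}{n_t!}\Big)^{1/2}.$$
So the marking is consistent with probability at most $e^{o(N)}\prod_{t,a}f(a|t)^{n_{t,a}/2}$.

Suppose that positive numbers $\lambda(a,t)$ satisfy
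$$\lambda(a,t)\lambda(\bar a,\bar t)\ge f(a|t). \tag{8}$$
Then the last product is at most $\prod_{t,a}\lambda(a,t)^{n_{t,a}}$. Extend the sum from the markings of this profile to all markings, so that it factors over the vertices. The profile then contributes to $\mathbb E\Xi$ at most
$$\exp\Big(N\,\mathbb E_{\rm type}\ln\sum_s(\Psi(s)+\varepsilon)\prod_j\lambda(s_j,t_j)+o(N)\Big). \tag{9}$$

*Step 3: choosing $\lambda$.* For $w\in W$ and $a\in S$, let
$$p_w(a)=\mathbb E_yf(a|w,y)+\varepsilon,\qquad F_{w,a}(y)=\frac{f(a|w,y)+\varepsilon}{p_w(a)}.$$
These functions have mean $1$ and values in $[1/B,B]$ for $B=2/\varepsilon$. Also $p_w(\bar a)=p_w(a)$ and $F_{w,\bar a}=\overline{F_{w,a}}$. Take $\ell,k,\tau$ from Proposition III.3.

By (6), there is $m_w\in\sqrt{1+4\varepsilon}\,K$ with $m_w(a)m_w(\bar a)=p_w(a)$. Define
$$\lambda(a,(w,y))=m_w(a)\exp\big(\mathbb E_{\rm seed}\ln\Gamma_{F_{w,a}}(y)\big).$$
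Then (3) gives (8).

Given $e_1,\dots,e_d$, define $F_{j,a}(X_j)=F_{w_j,a}(Y_j)$ and
$$Q=\sum_s(\Psi(s)+\varepsilon)\prod_jm_{w_j}(s_j)\,\Gamma_{F_{j,s_j}}(X_j).$$
The construction of $\Gamma$ commutes with permutations of the coordinates, and such permutations preserve the law of a seed. By convexity of log-sum-exp, the expectation in (9) is at most $\mathbb E\ln Q$ under any coupling of the $d$ seeds. We use the coupling of Proposition III.3.

*Step 4: using the small value.* Let the *list* of $w$ consist of the coordinates that are influential for some $F_{w,a}$. It has at most $\ell_0=4kB^2/\tau$ elements. Suppose that, with probability greater than $\varepsilon$, two of the lists of $w_1,\dots,w_d$ intersect after being pulled back to $u$.

Label each $w$ at random from its list. Label each $u$ by pulling back an independent random list element along a random incident edge. Use an arbitrary label when a list is empty. The expected fraction of satisfied edges exceeds $\varepsilon/(d\ell_0)^2$. We exclude this by taking $\delta\le\varepsilon/(d\ell_0)^2$.

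Let $\mathcal B$ be the event that the pulled-back lists are disjoint and that $\mathcal A$ occurs. Then $\Pr(\mathcal B)\ge1-2\varepsilon$. Given $u$, the $w_j$ are independent. By convexity, $m_u=\mathbb E[m_{w_1}\mid u]$ lies in $\sqrt{1+4\varepsilon}\,K$. Proposition III.3 therefore gives
$$\mathbb E[\mathbf 1_{\mathcal B}Q]\le(1+\varepsilon)\,\mathbb E_u\sum_s(\Psi(s)+\varepsilon)\prod_jm_u(s_j)\le Z^*+O(\varepsilon).$$
Since $\ln x\le x-1$, it follows that $\mathbb E[\mathbf 1_{\mathcal B}\ln(Q/Z^*)]\le O(\varepsilon)$.

Outside $\mathcal B$, use $\max\{0,\ln x\}\le\sqrt x$ to get
$$\ln(Q/Z^*)\le O(1)+\sum_{j,a}\sqrt{\Gamma_{F_{j,a}}(X_j)}.$$
By (3) and Cauchy–Schwarz, this part contributes at most $O(\sqrt\varepsilon)$. Thus $\mathbb E\ln Q\le\ln Z^*+O(\sqrt\varepsilon)$ for every profile.

Summing (9) over the profiles and applying Markov's inequality gives $\ln\Xi\le N(\ln Z^*+O(\sqrt\varepsilon))$ with high probability. Comparing with (7) proves the claim for small $\varepsilon$. ∎

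### D. Degree Ten

**Proposition III.6.** For $d=10$ and $z=2^{-14}$, we have $Z\le0.255$ on $K_{2.15,\,0}$.

*Proof.* Put $\sigma=(\gamma-\alpha)^2$. The constraints are $\beta+\gamma=2.15+\alpha/2$ and $\omega^2\le1-4.3\alpha-\sigma$. In particular, $\alpha<0.233$.

For $x\ge0$, comparison with the first five terms of the binomial expansion, whose Taylor remainder is nonnegative, gives
$$
\begin{aligned}
(x+\tfrac\alpha2)^{10}-(x-\tfrac\alpha2)^{10}&=10\alpha\big(x^9+3\alpha^2x^7+\tfrac{63}{40}\alpha^4x^5+\tfrac3{16}\alpha^6x^3+\tfrac1{256}\alpha^8x\big)\\
&\le10\alpha\big(x^2+\tfrac23\alpha^2\big)^{9/2}.
\end{aligned}\tag{10}
$$
Take $x=\omega+\alpha/2$ and use $\omega\le\sqrt{1-4.3\alpha}\le1.011-2.49\alpha$. Then
$$Z_1\le10\alpha(1-3.289\alpha-1.57\alpha^2-\sigma)_+^{9/2}\le10\alpha(1.006-3.48\alpha-\sigma)_+^{9/2}. \tag{11}$$
When $\sigma=\alpha^2$, the first bracket is also at most $1.0095-3.6\alpha$. Each of these linear estimates amounts to a quadratic having negative discriminant.

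We need four bounds on functions of the form
$$\varphi(\alpha)=10\alpha(c_0-c_1\alpha)_+^{9/2}+c_2\alpha .$$
Such a function is concave up to $4c_0/(11c_1)$ and convex afterwards. We bound it by its tangent at $\alpha_0$ on the concave part, and by its endpoint values on the convex part. The function values below are rounded, and the last column allows for the rounding.

| Row | $(c_0,c_1,c_2)$ | Interval | $\alpha_0$ | $\varphi(\alpha_0)$ | $\varphi'(\alpha_0)$ | $\varphi(0.18)$ | Bound |
|---|---|---|---|---|---|---|---|
| 1 | (1.006, 3.48, 0.612) | [0, 0.18] | 0.0596 | 0.25310 | −0.0013 | 0.133 | 0.2532 |
| 2 | (0.856, 3.48, 0.612) | [0, 0.18] | 0.058 | 0.12140 | 0.037 | 0.113 | 0.123 |
| 3 | (1.0095, 3.6, 0.708) | [0, 0.08] | 0.0589 | 0.25442 | −0.0018 | not needed | 0.2546 |
| 4 | (1.0095, 3.6, 1) | [0.08, 0.18] | 0.08 | 0.26414 | −0.83 | 0.198 | 0.265 |

For fixed $\alpha$, we have
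$$\partial Z_2/\partial\gamma=90z(\gamma-\alpha)\beta^8. \tag{12}$$

*Case 1: $\alpha\ge0.18$.* By (11), $Z_1<0.024$. By (12), $Z_2$ is largest at $\gamma=0$ or at $\beta=0$. Both values are at most $2.33\,z\,(2.2665)^9<0.225$. So $Z<0.249$.

*Case 2: $\alpha\le0.18$ and $\gamma\ge\alpha$.* At $\gamma=\alpha$, inequality (10) gives $Z_2\le0.612\alpha$. Integrating (12) with $0\le\beta\le2.15-(\gamma-\alpha)$ gives $Z_2\le0.612\alpha+e(\sigma)$, where
$$e(\sigma)=z\big[2.15^{10}-(2.15-\sqrt\sigma)^9(2.15+9\sqrt\sigma)\big].$$
The function $e$ is below $0.129$. It is concave, since $e'(\sigma)=45z(2.15-\sqrt\sigma)^8$. Its tangent at $\sigma=0.01$ therefore yields
$$e(\sigma)\le0.0013+0.857\min\{\sigma,0.15\}.$$
Add the last bound in (11). The result is convex in $\sigma$ on $[0,0.15]$ and nonincreasing afterwards. At $\sigma=0$, row 1 bounds it by $0.2545$. At $\sigma=0.15$, row 2 bounds it by $0.253$.

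*Case 3: $\alpha\le0.18$ and $\gamma\le\alpha$.* Here $\partial Z_2/\partial\sigma=45z\beta^8$ increases with $\sigma$. So $Z_2$ plus the first bound in (11) is convex in $\sigma\in[0,\alpha^2]$. Row 1 covers $\sigma=0$.

At $\sigma=\alpha^2$ we have $Z_2=10z\alpha(2.15+\alpha/2)^9$, which is convex in $\alpha$. Its endpoint values show that it is at most $0.708\alpha$ on $[0,0.08]$ and at most $\alpha-0.023$ on $[0.08,0.18]$. Rows 3 and 4 give the bounds $0.2546$ and $0.242$. ∎

**Theorem III.1 (Inapproximability).** Assume Theorem II.1. For every small $\varepsilon>0$, it is NP-hard under randomized reductions to distinguish connected 10-regular graphs with
$$\mathrm{OPT}(G)\ge(8/9-\varepsilon)n\qquad\text{from those with}\qquad\mathrm{OPT}(G)\le0.8592\,n .$$
Hence LWCS has no polynomial-time $30/29$-approximation on these graphs unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Proof.* Take $d=10$. Choose $\rho$ small, then $\delta$ small enough for Propositions III.4 and III.5, and then $R$ from Theorem II.1. Proposition III.4 gives the first case. Propositions III.5 and III.6 give the second, because $\ln0.255/\ln2^{-14}>0.14081$. Proposition II.1 converts both bounds to LWCS. Finally, $(8/9)/0.8592>1.0345>30/29$. ∎

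### E. A Deterministic Bound

The bound $245/244$ can also be improved assuming only $\mathrm P\ne\mathrm{NP}$. We use the expander method of Papadimitriou and Yannakakis [20].

**Theorem III.2.** It is NP-hard to approximate LWCS within $166/165$.

*Proof.* Consider $m$ linear equations over $\mathbb F_2$, each in three distinct variables. By Håstad [21], it is NP-hard to distinguish systems in which $(1-\varepsilon)m$ equations can be satisfied from those in which at most $(1/2+\varepsilon)m$ can.

Create a root with one pendant neighbor. For each equation, take a $K_4$ whose *branch vertices* are its four solutions, and identify one of them with the root. Subdivide each edge by a *port*, labeled with the literal on which its two ends agree.

For each variable, join the ports of its two literals by an 8-regular bipartite multigraph with second singular value at most $2\sqrt7$. Such multigraphs exist in every size and can be built in polynomial time [22], [23]. Subdivide each of these $24m$ edges by a *connector*.

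Given an assignment, select all connectors. In each satisfied equation, also select the three false ports and one branch vertex other than the root and the assigned solution. The unselected vertices form a connected dominating set. So in the first case $\mathrm{OPT}\ge(28-4\varepsilon)m$.

Conversely, take a spanning tree, rooted at the root. For each variable, let $a\ge b$ be the fractions of leaves among the ports of its two literals. Declare the literal with fraction $a$ false. No connector has two leaf neighbors, so the expander mixing lemma gives $ab\le\theta^2(1-a)(1-b)$, where $\theta=\sqrt7/4$. Hence $a+b\le1$, so $b(1-b)\le a(1-a)$, and therefore $b\le\theta(1-a)$. If $f$ false ports are non-leaves in total, there are thus at most $3m-(1-\theta)f$ leaf ports.

For an equation $e$, let $l_e\le3$ count its branch vertices that are leaves. Let $c_e$ count its ports whose parent is a connector. Each non-leaf connector has exactly one child, so the tree has at most
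$$1+27m-(1-\theta)f+\sum_e(l_e-c_e)$$
leaves. A port between two leaf branch vertices needs a connector as its parent. So $c_e\ge\binom{l_e}2$, and $l_e-c_e\le1$.

If $e$ is violated, its three false ports surround one branch vertex. If all three are leaves, this vertex must be the root. In that case $l_e-c_e\le0$. This is immediate when $l_e=3$. Otherwise the tree must reach a non-root, non-leaf branch vertex through a connector and a port, which gives $c_e\ge\binom{l_e}2+1$.

Each violated equation therefore costs at least $1-\theta$. In the second case, there are at most $1+28m-(1-\theta)(1/2-\varepsilon)m$ leaves. Since $28/(28-(1-\theta)/2)>166/165$, Proposition II.1 finishes the proof. ∎

## IV. Algorithms for Regular Graphs of Large Degree

Sharpening a result of Caro, West and Yuster [24], Alon [25] gives a polynomial-time algorithm for connected graphs of minimum degree $d$. It finds a spanning tree with at most $n(\ln(d+1)+4)/(d+1)$ non-leaves. The leaves form a WCS, so this is a $\big(1+(1+o(1))\ln d/d\big)$-approximation. Our reduction matches it.

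**Theorem IV.1.** Assume Theorem II.1 and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. As $d\to\infty$, the best polynomial-time approximation ratio for LWCS on connected $d$-regular graphs is $1+(1+o(1))\ln d/d$.

*Proof.* Use $K_{b,1}$ with $b=(\ln d)^2/d$, and take $z=d^{-2}e^{-(\ln d)^2}$. Put $x=\omega+\alpha$. By (5), $x\le1$ and $\beta+\gamma\le1+b$. Hence $Z_2\le z(d+1)(1+b)^d=O(1/d)$.

If $x=0$, then $Z_1=0$. Otherwise put $t=\alpha/x$. Then $x^2(1+2bt)\le x^2+2b\alpha\le1$, so
$$Z_1\le(1+2bt)^{-d/2}\big(1-(1-t)^d\big).$$
Let $t_0=(\ln d-4\ln\ln d)/d$. For $t\le t_0$, the second factor is at most $1-(1-o(1))(\ln d)^4/d$. For $t\ge t_0$, the first factor is at most $1-(1-o(1))(\ln d)^3/d$.

We may therefore take $Z^*=1-(1-o(1))(\ln d)^3/d$, which gives $\ln Z^*/\ln z=(1-o(1))\ln d/d$. By Propositions III.4 and III.5, it is hard to distinguish $\mathrm{OPT}\ge(1-2/d)n$ from $\mathrm{OPT}\le(1-(1-o(1))\ln d/d)n$. ∎

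## V. Applications in Multi-Robot Navigation

The planner of Guo and Yu [1] is complete for every priority order when its precomputed WCS has at least two vertices per robot. The largest fleet covered by this guarantee has $\lfloor\mathrm{OPT}(G)/2\rfloor$ robots. Assume Theorem II.1 and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then, by Theorem III.1, no polynomial-time preprocessing can always supply a WCS that supports $29/30$ of this fleet.

## VI. Conclusions

We strengthened the NP-hardness of LWCS to inapproximability within $30/29$, by a randomized reduction from Unique Games. The same reduction is asymptotically tight on regular graphs of large degree. Under $\mathrm P\ne\mathrm{NP}$ alone, we obtained $166/165$. It remains open to derandomize the first reduction and to close the gap to the ratio of about $3/2$ in [8]. Our results make no claim about planar or grid maps.
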